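# Query Limits of Grover-Compatible Riemannian Optimization: The Multi-Oracle Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the Riemannian approach to Grover search keeps its quadratic speedup when one oracle is replaced by the average of $r\ge2$ membership oracles on $N$ items. Here $r$ is fixed and the number of items with each membership pattern is known. One step may use $\ell$ queries, where $\ell$ is at least a constant depending on $r$.

For $\ell\le c\sqrt N$, the best pullback smoothness constant of an $\ell$-query retraction is $L=\Theta(N/\ell^2)$ in the worst case. The optimal iteration count of gradient ascent with step sizes at most $2/L$ is then $\Theta((N/\ell^2)\log(N/\varepsilon))$. With these step sizes, retractions of bounded length give no speedup.

Next, suppose a circuit must return coherently to within $\delta\le1/10$ of the gradient flow at least once every $\ell$ queries. The worst-case cost of finding an item accepted by all oracles is then
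$$\Theta\Big(\max\big\{\sqrt N,\ \min\{(N/\ell)^{r/(r+1)},\ \sqrt N/\delta\}\big\}\Big).$$
Both lower bounds allow arbitrary ancillas and oracle-independent gates. Both are attained with oracle phases and diffusion gates alone. For this gate set and $\ell\le c\sqrt N$, we also show that greedy ascent needs $\Omega(N/\ell^2)$ steps in the worst case.

## 1 Introduction

Recent work has recast Grover's algorithm [1] as optimization on the unitary group. Suzuki et al. [2] showed that Grover iterations move along the imaginary-time evolution of the oracle projector, which is a Riemannian gradient flow. Lai, An, Hu and Wen [3] built a five-factor retraction from oracle and diffusion gates. They proved that its pullback smoothness constant is $O(\sqrt N)$ and deduced linear convergence of gradient ascent with the reciprocal step size. They later obtained a double-logarithmic dependence on the precision [4]. These results use a single projector. Suzuki et al. ask whether unitary implementations of imaginary-time evolution, such as [5], can have a quadratic advantage for other Hamiltonians.

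Li, Lai, An, Hu and Wen [6, Appendices A.1–A.2] explore the first natural extension. They average $r$ commuting projectors, admit only the individual oracle phases and the diffusion gate, and require each update to represent the gradient of the average. For $r=2$ they test a frame of 14 projectors and report iteration counts that fit $a\sqrt N+b$ in the tested configurations. They note that their analysis gives only stationarity. This suggests that a good enough retraction might carry the single-oracle theory over to several oracles. We show that no retraction of bounded length does so in the worst case, and we determine how much longer retractions recover.

Other work treats the same search problem without gradients. Randomly chosen Grover operators give a quadratic speedup under a restriction on the set sizes [7], and one can also assemble an oracle for the intersection [8]. The gates used here are those of the Grover-mixer ansatz [9]. Its controllability on the span of the level states is known [10], and its depth is studied in [11, 12]. Failure of layer-by-layer training has been observed for a different mixer [13]. Query lower bounds for imaginary-time evolution such as [14] concern the final state. In our setting the final state costs only $O(\sqrt N)$ queries, and the extra cost comes from the route taken to it.

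The paper makes four contributions. In each, $r\ge2$ is fixed and the pattern counts are known. The upper bounds and the greedy bound require $\ell$ to exceed a constant depending on $r$.

1. **Optimal retractions.** Every $\ell$-query retraction has smoothness constant $L\ge N/(384r\ell^2)$ on some instance. A Grover-compatible retraction attains this order for $\ell\le\sqrt N$, and its gradient method converges to the global maximum from the uniform state. For $\ell\le c\sqrt N$, its worst-case iteration count is optimal among step sizes at most $2/L$.

2. **The cost of following the flow.** We determine, up to constants, the worst-case query complexity of search by circuits that return coherently to the gradient flow. For exact returns and bounded $\ell$ it is $\Theta(N^{r/(r+1)})$, however the time steps are chosen.

3. **Greedy ascent.** For $\ell\le c\sqrt N$, applying the best Grover-compatible $\ell$-query circuit at every step can require $\Omega(N/\ell^2)$ steps.

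4. **Exact synthesis.** We exhibit a neighborhood of the identity, scaled to the level sizes, in which every unitary is a Grover-compatible $\ell$-query circuit.

Table 1 records the earlier ideas on which the proofs draw.

*Table 1. Sources of the techniques.*

| Statement | Earlier ideas | Added here |
|---|---|---|
| Lemma 3.1 | Hybrid and adversary methods [15, 16], Hoeffding decomposition [17], recorded queries [18] | A second potential that limits the growth of the usual one |
| Lemma 4.1, Theorem 4.2 | Projector frames [6], ball-box estimates [19], amplitude amplification [20] | An explicit frame on the level space, with constants uniform in the level sizes |
| Theorems 5.1, 5.2 | Pullback smoothness [3, 21] | The optimal dependence on $N$ and $\ell$ |
| Theorem 5.3 | Cost of tracking a curve in control theory [22] | Matching query bounds for imaginary-time evolution |

Section 2 fixes the model. Section 3 proves the estimate behind the query lower bounds, and Section 4 gives the synthesis theorem. Section 5 applies these tools to the three kinds of ascent. Section 6 concludes.

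## 2 Preliminaries for multi-oracle search

For a unit vector $|\psi\rangle$ we write $\psi=|\psi\rangle\langle\psi|$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Matrices carry the inner product $\operatorname{Re}\operatorname{Tr}(A^\dagger B)$ with norm $\|\cdot\|_F$. Unless stated otherwise, constants depend only on $r$, and $N$ is sufficiently large in terms of $r$.

**Instances.** An instance consists of sets $A_1,\dots,A_r\subseteq[N]$ with nonempty intersection. Let $H_i$ be the coordinate projector onto $A_i$, and let $H=\frac1r\sum_iH_i$. The *pattern* $b(z)\in\{0,1\}^r$ of an item $z$ records which sets contain it. Its *level* is the number of those sets. The *profile* of the instance lists the number of items with each pattern.

Let $J\subseteq\{0,\dots,r\}$ be the set of nonempty levels and put $d=|J|$. We ignore the trivial case $d=1$. For $j\in J$, let $e_j$ be the uniform superposition over level $j$. The *level space* is $\mathcal S=\operatorname{span}\{e_j:j\in J\}$. We have $He_j=(j/r)e_j$, and the uniform state is
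$$|\psi_0\rangle=\sum_{j\in J}s_je_j,\qquad s_j\ge N^{-1/2}.$$
Unitaries on $\mathcal S$ are extended by the identity on $\mathcal S^\perp$.

**Objective and gradient.** As in [6], we maximize $f(U)=\operatorname{Tr}(H\psi_U)$ over $\mathrm U(N)$, where $\psi_U=U\psi_0U^\dagger$. The *success probability* $p$ is the probability of measuring an item of level $r$. It satisfies
$$p\le f\le1-(1-p)/r.\tag{2.1}$$
The Riemannian gradient is $GU$, where $G=[H,\psi_U]$. Put $\gamma=\|(H-f)|\psi_U\rangle\|$. Then $G$ generates a rotation with speed $\gamma$ in the plane of $|\psi_U\rangle$ and $(H-f)|\psi_U\rangle$. Since $H^2\preceq H$, we obtain
$$\|G\|_F^2=2\gamma^2\le2f(1-f),\qquad e^{tG}|\psi_U\rangle=\Big(\cos t\gamma+\frac{\sin t\gamma}{\gamma}(H-f)\Big)|\psi_U\rangle.\tag{2.2}$$
The state of the gradient flow started at $U=I$ is the imaginary-time evolution
$$|\psi(\tau)\rangle=e^{\tau H}|\psi_0\rangle\big/\big\|e^{\tau H}|\psi_0\rangle\big\|,\qquad\tau\ge0.$$

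**Circuits.** A *query* is a unitary $\sum_z|z\rangle\langle z|\otimes O_{b(z)}$. The $O_b$ are arbitrary unitaries on a workspace and may change from query to query. A *circuit* interleaves queries with instance-independent unitaries. Its description may depend on the profile, just as the angles in [3] depend on the number of marked items.

A circuit is *Grover-compatible* if it is a product of gates $e^{i\theta H_i}$ and $e^{i\theta\psi_0}$. Each $e^{i\theta H_i}$ is one query, so $e^{i\theta H}$ costs at most $r$. General circuits may also use the intersection phase gate, which is excluded in [6].

**Retractions.** Let $\mathcal W$ be the space of skew-Hermitian matrices supported on $\mathcal S$ with zero diagonal in the basis $(e_j)$. It contains $[H,\psi]$ whenever $|\psi\rangle\in\mathcal S$. An *$\ell$-query retraction* is a map $\mathrm R_U(ZU)=V(Z)U$, defined for $Z\in\mathcal W$, with two properties.

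- The map $V$ is smooth, $V(Z)=I+Z+o(\|Z\|)$, and $V(Z)$ is a unitary preserving $\mathcal S$.
- $V(Z)$ is implemented by a circuit with at most $\ell$ queries that restores its workspace. The circuit depends only on the profile and the coordinates of $Z$.

A *smoothness constant* for a profile is a number $L$ such that, for all instances with that profile, all $U$ and all $Z\in\mathcal W$,
$$\big|f(V(Z)U)-f(U)-\langle[H,\psi_U],Z\rangle\big|\le\tfrac L2\|Z\|_F^2.\tag{2.3}$$
A Lipschitz constant of the pullback gradient, denoted $L_{\rm Rie}$ in [6], has this property. *Gradient ascent* is the iteration
$$U_0=I,\qquad U_{k+1}=V(t_k[H,\psi_{U_k}])\,U_k.\tag{2.4}$$

## 3 A speed limit for search past an intermediate level

The obstruction is a state whose amplitude has left level $0$ but is still shared between levels $r-1$ and $r$. Its gradient is large, yet a short circuit can barely improve it.

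Let $n=\lfloor N/2\rfloor$ and $1\le m\le n$. Fix disjoint sets $I_1,I_2\subset[N]$ of size $n$. Choose an $m$-element set $X\subseteq I_1$ and an item $y\in I_2$, uniformly and independently, and set
$$A_1=\dots=A_{r-1}=X\cup\{y\},\qquad A_r=\{y\}.\tag{3.1}$$
Thus $y$ has level $r$, the items of $X$ have level $r-1$, and all other items have level $0$. These instances share one profile, so a method runs the same circuit on all of them.

We regard the states of that circuit as a family $\phi=(\phi^{X,y})$, with inner product $\langle\phi,\phi'\rangle=\mathbb E\langle\phi^{X,y}|\phi'^{X,y}\rangle$. Averaging over $X$ and averaging over $y$ are commuting orthogonal projections $E_X$ and $E_y$. They give the orthogonal decomposition $\phi=\phi_0+\phi_1+\phi_2+\phi_3$, where
$$\phi_0=E_XE_y\phi,\quad\phi_1=E_X(I-E_y)\phi,\quad\phi_2=(I-E_X)E_y\phi,\quad\phi_3=(I-E_X)(I-E_y)\phi.$$
Define
$$\Phi(\phi)=\|(I-E_y)\phi\|^2,\qquad\omega(\phi)=\|\phi_0\|+\|\phi_3\|.$$
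The potential $\Phi$ measures dependence on $y$. The potential $\omega$ measures the parts that depend on neither hidden object or jointly on both. Both $\sqrt\Phi$ and $\omega$ are seminorms, with $\sqrt{\Phi(\phi)}\le\|\phi\|$ and $\omega(\phi)\le2\|\phi\|$.

Let $P_y$ and $P_X$ project the item register onto $y$ and onto $X$.

**Lemma 3.1 (Speed limit).** *Let $\phi$ be a family of unit vectors. Instance-independent unitaries preserve $\Phi$ and $\omega$. Every query $O$ satisfies*
$$|\Phi(O\phi)-\Phi(\phi)|\le\frac{4\omega(\phi)}{\sqrt n}+\frac8n,\qquad|\omega(O\phi)-\omega(\phi)|\le8\sqrt{\frac mn}.\tag{3.2}$$
*The mean success probability satisfies*
$$\|P_y\phi\|^2\le\Phi(\phi)+\frac{2\omega(\phi)}{\sqrt n}+\frac2n.\tag{3.3}$$

*Proof.* Instance-independent unitaries commute with $E_X$ and $E_y$, which proves the first claim. Since $\mathbb EP_y\preceq I/n$ and $\mathbb EP_X\preceq(m/n)I$, we have
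$$\|P_yE_y\|=\|E_yP_y\|\le1/\sqrt n,\qquad\|P_XE_X\|=\|E_XP_X\|\le\sqrt{m/n}.\tag{3.4}$$

We first show that every fixed workspace operator $B$ satisfies
$$|\langle E_y\phi,P_yB\phi\rangle|\le\|B\|\big(\omega(\phi)/\sqrt n+1/n\big).\tag{3.5}$$
Write $E_y\phi=\phi_0+\phi_2$ and expand the inner product as
$$\langle\phi_0,P_yB\phi\rangle+\langle\phi_2,P_yB(\phi_0+\phi_1)\rangle+\langle\phi_2,P_yB\phi_2\rangle+\langle\phi_2,P_yB\phi_3\rangle.$$
The second term vanishes, because its right argument is independent of $X$ and $E_X\phi_2=0$. The families $\phi_0$ and $\phi_2$ are independent of $y$, and $P_yB=P_yBP_y$. By (3.4), the other three terms are bounded in modulus by $\|B\|\|\phi_0\|/\sqrt n$, $\|B\|/n$ and $\|B\|\|\phi_3\|/\sqrt n$. This proves (3.5).

After factoring out the fixed unitary $I\otimes O_{0\cdots0}$, a query has the form
$$O=I+P_XB'+P_yB=(I+P_XB')(I+P_yB),\qquad\|B\|,\|B'\|\le2.$$
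The factor $I+P_XB'$ is unitary and commutes with $E_y$. Hence
$$1-\Phi(O\phi)=\|E_y\phi+E_yP_yB\phi\|^2=1-\Phi(\phi)+2\operatorname{Re}\langle E_y\phi,P_yB\phi\rangle+\|E_yP_yB\phi\|^2.$$
Now (3.4) and (3.5) give the first inequality of (3.2).

For the second, put $\eta=2\sqrt{m/n}+2/\sqrt n$. By (3.4), $\|(O\phi)_0-\phi_0\|\le\eta$. With $v=\phi_0+\phi_1$, we have
$$O\phi=(I+P_yB)v+(I+P_XB')\phi_2+P_XB'v+P_yB\phi_2+O\phi_3.$$
The first summand is independent of $X$ and the second is independent of $y$, so neither contributes to $(O\phi)_3$. The next two have total norm at most $\eta$. Thus $\|(O\phi)_3\|\le\|\phi_3\|+\eta$, and $\omega$ increases by at most $2\eta\le8\sqrt{m/n}$. The same argument applies to the query $O^\dagger$ and bounds the decrease.

Finally,
$$\|P_y\phi\|^2=\|P_y(I-E_y)\phi\|^2+2\operatorname{Re}\langle E_y\phi,P_y\phi\rangle-\|P_yE_y\phi\|^2.$$
Applying (3.5) with $B=I$ gives (3.3). ∎

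## 4 Exact synthesis with Grover-compatible gates

We use the following observation repeatedly. Let $\Delta$ be diagonal on $\mathcal S$ with entries in $(0,1]$, and let $Y(t)$ be skew-Hermitian. The solution of $\dot V=\Delta Y(t)\Delta V$ with $V(0)=I$ is unitary. It has the form $V=I+\Delta K\Delta$, where $\dot K=Y+Y\Delta^2K$ and $K(0)=0$. Grönwall's inequality gives
$$\|K(t)\|\le\exp\Big(\int_0^t\|Y\|\Big)-1.\tag{4.1}$$

### 4.1 A frame for any number of oracles

Following the idea of [6], we conjugate the diffusion gate to obtain a frame of projectors. We need a frame whose conditioning, after rescaling, does not deteriorate when some levels are small.

**Lemma 4.1 (Short circuits).** *There is a constant $c_0\in(0,1)$ with the following property. Let $s\in\mathcal S$ be any unit vector with positive coordinates, and let $S=\operatorname{diag}(s_j)$. Every unitary $I+SKS$ on $\mathcal S$ with $\|K\|\le c_0$ is a product of $O(1)$ gates $e^{i\theta H}$ and $e^{i\theta ss^\dagger}$.*

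*Proof.* Put $w_j=s_j^2$. For $0\le\mu<d$, let $v_\mu=(e^{i\mu j/r^2})_{j\in J}$, so that $Sv_\mu=e^{i\mu H/r}s$. These vectors form a basis, by the Vandermonde determinant. Since $|(\nu-\mu)j|\le r^2$, the numbers
$$g_{\mu\nu}=v_\mu^\dagger S^2v_\nu=\sum_jw_je^{i(\nu-\mu)j/r^2}$$
have real part at least $\cos1$. Let $u_1,\dots,u_{d^2}$ list the vectors
$$v_\mu\quad(0\le\mu<d),\qquad v_\nu+(\pm i-1)g_{\mu\nu}v_\mu\quad(0\le\mu<\nu<d).$$
Multiplying a vector of the second kind by $S$ gives $\exp(\pm\frac{i\pi}2Sv_\mu v_\mu^\dagger S)\,Sv_\nu$. Thus each $Su_a$ is a unit vector obtained from $s$ by $O(1)$ gates. By conjugation, the unitary
$$\exp(i\theta Su_au_a^\dagger S)=I+(e^{i\theta}-1)Su_au_a^\dagger S$$
also costs $O(1)$ gates, and it is the identity on $\mathcal S^\perp$.

The matrices $u_au_a^\dagger$ form a real basis of the Hermitian matrices. Indeed, modulo the matrices $v_\mu v_\mu^\dagger$, the pair $(\mu,\nu)$ contributes $(\pm i-1)g_{\mu\nu}v_\mu v_\nu^\dagger$ plus its adjoint. The two coefficients are linearly independent over $\mathbb R$. This argument holds for every $w$ in the *closed* probability simplex.

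The identity $(I+SK_1S)(I+SK_2S)=I+S(K_1+K_2+K_1S^2K_2)S$ shows that
$$\prod_{a=1}^{d^2}\exp(i\theta_aSu_au_a^\dagger S)=I+SK_w(\theta)S,$$
where $K_w(\theta)$ is a polynomial in $w$ and the $e^{i\theta_a}$, and
$$K_w(\theta)=i\sum_a\theta_au_au_a^\dagger+O(\|\theta\|^2).$$
Consider the map from $\theta$ to the skew-Hermitian part of $K_w(\theta)$. Its derivative at $0$ is invertible for every $w$ in the closed simplex. By compactness, the inverse of that derivative and the second derivatives of the map are bounded uniformly in $w$. The inverse function theorem therefore applies with radii independent of $w$. For small $c_0$, it gives $\theta$ such that $K'=K_w(\theta)$ has the same skew-Hermitian part as $K$ and $\|K'\|<1$.

Unitarity gives $K+K^\dagger+K^\dagger S^2K=0$, and likewise for $K'$. The Hermitian matrix $F=K-K'$ therefore satisfies $2F=-FS^2K-K'^\dagger S^2F$. Hence $2\|F\|\le(\|K\|+\|K'\|)\|F\|$, which forces $F=0$. ∎

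### 4.2 Longer circuits through amplification

With more queries, we first enlarge all small amplitudes and then use the diffusion gate of the amplified state. For a budget $\ell$, define
$$\sigma_j=\min\{1,\ell s_j\},\qquad\Sigma=\operatorname{diag}(\sigma_j).$$

**Theorem 4.2 (Exact synthesis).** *There are constants $\ell_r\ge1$ and $c_r>0$ such that, for every instance and every $\ell\ge\ell_r$, each unitary $I+\Sigma K\Sigma$ on $\mathcal S$ with $\|K\|\le c_r$ is a Grover-compatible circuit with at most $\ell$ queries. The circuit depends only on $\ell$, the level sizes and $K$.*

*Proof.* Write $s=|\psi_0\rangle$ and choose $j_0$ with $s_{j_0}\ge1/\sqrt d$. For a positive integer $\lambda$, put $b_j=\min\{1,\lambda s_j\}$ for $j\ne j_0$, and $b_{j_0}=0$. Let
$$Z=\zeta\,(be_{j_0}^{\mathsf T}-e_{j_0}b^{\mathsf T}),$$
where $\zeta>0$ is a small constant. The entries of $S^{-1}(Z/\lambda)S^{-1}$ have modulus at most $\zeta\sqrt d$. By (4.1) and Lemma 4.1, $e^{Z/\lambda}$ costs $O(1)$ queries. Hence $W=e^Z$ costs $O(\lambda)$.

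Consider the real unit vector $\tilde s=Ws$. We have $\|Z\|\le\zeta\sqrt d$. For $j\ne j_0$ and $k\ge2$,
$$(Zs)_j\ge\zeta b_j/\sqrt d,\qquad|(Z^ks)_j|\le\zeta b_j(\zeta\sqrt d)^{k-1}.$$
For small $\zeta$, the exponential series gives $\tilde s_j\ge\zeta b_j/(2\sqrt d)$ and $\tilde s_{j_0}\ge1/(2\sqrt d)$.

Apply Lemma 4.1 to $\tilde s$, using $e^{i\theta\tilde s\tilde s^\dagger}=We^{i\theta\psi_0}W^\dagger$. With $\tilde S=\operatorname{diag}(\tilde s_j)$, every unitary $I+\tilde S\tilde K\tilde S$ with $\|\tilde K\|\le c_0$ costs at most $C\lambda$ queries, for a constant $C\ge1$. Take $\ell_r=C$ and $\lambda=\lfloor\ell/C\rfloor$. Then $\tilde s_j\ge c\sigma_j$ for all $j$ and a constant $c>0$. The choice $\tilde K=\tilde S^{-1}\Sigma K\Sigma\tilde S^{-1}$ proves the theorem with $c_r=c^2c_0$. ∎

## 5 Complexity of multi-oracle gradient methods

### 5.1 Step sizes chosen from the smoothness constant

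For one oracle, a five-factor retraction has $L=O(\sqrt N)$ [3]. This fails once there is a second oracle.

**Theorem 5.1 (Lower bound for every retraction).** *Let $r\ge2$ and $\ell\ge1$, and take the profile of (3.1) with $m=1$. Every smoothness constant of every $\ell$-query retraction satisfies*
$$L\ge\frac{N}{384\,r\ell^2}.$$
*Suppose also that $\ell^2\le N/(6144r)$, $0<\varepsilon\le1/2$ and $0\le t_k\le2/L$. Then (2.4) reaches $f(U_T)\ge1-\varepsilon$ only if*
$$T\ge\frac L{24}\log\frac N{8\varepsilon}.$$

*Proof.* Write $X=\{x\}$ and choose $U$ with $|\psi_U\rangle=(|x\rangle+|y\rangle)/\sqrt2\in\mathcal S$. Then $f(U)=1-1/(2r)$ and $\|G\|_F^2=1/(2r^2)$. By (2.3), the step $V(G/L)$ increases $f$ by at least $1/(4r^2L)$. By (2.1), the success probability after this step satisfies
$$p\ge\frac12+\frac1{4rL}.\tag{5.1}$$

The coordinates of $G$ do not depend on $(x,y)$, so the same circuit is used for every pair. The input family has $\Phi\le1/2$, $\phi_3=0$ and $\|\phi_0\|=1/\sqrt n$. By (3.2), after $k$ queries we have $\omega\le(1+8k)/\sqrt n$. Summing the changes in $\Phi$ and applying (3.3) gives
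$$\mathbb E\,p\le\frac12+\sum_{k=0}^{\ell-1}\frac{12+32k}n+\frac{4+16\ell}n\le\frac12+\frac{32\ell^2}n.$$
Together with (5.1) and $n\ge N/3$, this proves the bound on $L$.

Under the additional assumptions, $L\ge16$. Write $f_k=f(U_k)$. From (2.2) and (2.3),
$$f_{k+1}-f_k\le\Big(t_k+\frac L2t_k^2\Big)\,2f_k(1-f_k)\le\frac8Lf_k(1-f_k).$$
In one step, the odds $f_k/(1-f_k)$ therefore grow by a factor of at most $(1+8/L)/(1-8/L)\le e^{24/L}$. Since $f_0\le2/N$, the odds start at no more than $4/N$. They must reach $1/(2\varepsilon)$, which gives the bound on $T$. ∎

Restricting (2.3) to reachable points does not avoid the bound on $L$. By Theorem 4.2, Grover-compatible circuits generate the whole unitary group of $\mathcal S$, so the state used above is reachable.

The matching construction is the exponential map with a cap on the step length.

**Theorem 5.2 (Optimal retraction and global convergence).** *For every instance and every $\ell\ge\ell_r$, there is a Grover-compatible $\ell$-query retraction with smoothness constant*
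$$L=O\Big(\max_{j\ne k}\frac1{\sigma_j\sigma_k}\Big).$$
*In particular, $L=O(N/\ell^2)$ when $\ell\le\sqrt N$. For $0<\varepsilon<1$, iteration (2.4) with $t_k=1/L$ has $f\ge p\ge1-\varepsilon$ after $\lceil\frac32rL\log(N/\varepsilon)\rceil$ steps.*

*Proof.* Choose $c\in(0,1]$ with $e^c-1\le c_r$, and put $\kappa=c\min_{j\ne k}\sigma_j\sigma_k$. Define
$$V(Z)=e^{\hat Z},\qquad\hat Z=\frac Z{\sqrt{1+\|Z\|_F^2/\kappa^2}}.$$
The matrix $\hat Z$ has zero diagonal and $\|\hat Z\|_F\le\kappa$, so $\|\Sigma^{-1}\hat Z\Sigma^{-1}\|\le c$. By (4.1) and Theorem 4.2, $V(Z)$ costs at most $\ell$ queries.

We have $\|Z-\hat Z\|_F\le\|Z\|_F^2/\kappa$ and $\|e^{\hat Z}-I-\hat Z\|_F\le\|Z\|_F^2/2$. Hence
$$\|V(Z)-I\|_F\le\|Z\|_F,\qquad\|V(Z)-I-Z\|_F\le\frac3{2\kappa}\|Z\|_F^2.$$
Since $\|H\|\le1$, the left side of (2.3) is at most
$$2\|V(Z)-I-Z\|+\|V(Z)-I\|^2\le\frac4\kappa\|Z\|_F^2.$$
Thus $L=8/\kappa$ is a smoothness constant.

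Let $t=1/L\le1/8$. A step of (2.4) applies $e^{t'G}$ for some $t'\in[t/2,t]$. By (2.2), it multiplies the amplitude $a_j$ of $e_j$ by
$$\cos(t'\gamma)\,\big(1+t''(j/r-f)\big),\qquad t''=\frac{\tan t'\gamma}\gamma\in[t/2,\,1/4].$$
All amplitudes stay positive. For $j<r$, the ratio $a_j/a_r$ is multiplied by at most
$$1-\frac{t''}{r(1+t'')}\le1-\frac t{3r}.$$
After $k$ steps, $1-p\le\sum_{j<r}a_j^2/a_r^2\le Ne^{-2kt/(3r)}$. ∎

**Example.** The frame in [6] is formulated for two oracles with all four patterns present, using one basis vector per pattern. Take $A_1=\{x,y\}$ and $A_2=\{y,z\}$, where $n=\lfloor(N-1)/2\rfloor$ and $z$ is a fixed item outside $I_1\cup I_2$. The action of a query on $z$ is instance-independent, so the proof of Theorem 5.1 applies unchanged in the pattern basis. Every bounded-length retraction built from that frame has $L=\Omega(N)$ on this profile.

Other profiles are easier. If all nonempty levels but one hold a constant fraction of the items, Theorem 5.2 gives $L=O(\sqrt N)$ with bounded $\ell$.

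### 5.2 Following the gradient flow with arbitrary time steps

A global smoothness constant may be pessimistic, so we now allow any schedule of time steps. A circuit *$(\delta,\ell)$-follows the flow* if it starts at $|\psi_0\rangle|0\rangle$ and splits into blocks of at most $\ell$ queries with the following property. After block $k$, its state is within norm distance $\delta$ of $|\psi(\tau_k)\rangle|\chi_k\rangle$. The time $\tau_k\ge0$ and the unit workspace vector $|\chi_k\rangle$ may depend on the profile but not otherwise on the instance. This is what we mean by a *coherent* return to the flow. The times need not increase, and states inside a block are unrestricted.

For a given profile, consider the fewest queries with which such a circuit reaches $p\ge3/4$ on every instance. Let $Q(N,\delta,\ell)$ be the maximum of this number over profiles.

**Theorem 5.3 (Cost of following the flow).** *Fix $r\ge2$. For sufficiently large $N$, uniformly in $\ell\ge\ell_r$ and $0\le\delta\le1/10$,*
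$$Q(N,\delta,\ell)=\Theta\Big(\max\big\{\sqrt N,\ \min\{(N/\ell)^{r/(r+1)},\ \sqrt N/\delta\}\big\}\Big),$$
*where $\sqrt N/0=\infty$. Grover-compatible circuits attain the upper bound.*

*Proof.* Write $D=(N/\ell)^{r/(r+1)}$.

*Step 1: the lower bound.* Use (3.1) with $m=\lceil(N/\ell)^{2/(r+1)}\rceil$, which is at most $n$ for large $N$. Initially $\Phi=0$. At the end $\Phi\ge1/2$, by (3.3). Since $\omega\le2$, (3.2) gives $Q=\Omega(\sqrt N)$. We may therefore assume $\ell\le N$, in which case
$$\ell\sqrt{m/n}=O(\sqrt N/D).\tag{5.2}$$

Put $\xi=e^{\tau/r}$ and $\nu^2=N-m-1+m\xi^{2r-2}+\xi^{2r}$. The flow state is
$$|\psi(\tau)\rangle=\frac1\nu\Big(\sum_z|z\rangle+(\xi^{r-1}-1)\sum_{x\in X}|x\rangle+(\xi^r-1)|y\rangle\Big).$$
This family has $\phi_3=0$, and
$$\sqrt\Phi\le\frac{\xi^r}\nu,\qquad\omega\le\frac1\nu\Big(\sqrt N+\frac{m\xi^{r-1}+\xi^r}{\sqrt n}\Big)\le\frac{\sqrt N}\nu+2\sqrt{\frac mn}.$$
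If $\sqrt\Phi\ge1/3$, then $3\xi^r\ge\nu\ge\sqrt m\,\xi^{r-1}$. This gives $\xi\ge\sqrt m/3$ and $\nu\ge\xi^r\ge3^{-r}D$. Thus every flow state with $\sqrt\Phi\ge1/3$ has $\omega=O(\sqrt N/D)$.

Now consider the last block boundary at which the actual circuit has $\Phi\le1/4$. At every later boundary, the nearby flow state has $\sqrt\Phi\ge1/2-\delta\ge1/3$. Hence the actual state has $\omega=O(\delta+\sqrt N/D)$. Every state in the remaining blocks is at most $\ell$ queries away from one of these later boundaries. By (3.2) and (5.2), it satisfies the same bound.

Each remaining query therefore changes $\Phi$ by $O(\delta/\sqrt N+1/D)$. Since $\Phi$ must still increase by at least $1/4$, we obtain $Q=\Omega(\min\{D,\sqrt N/\delta\})$.

*Step 2: transport along a curve.* Let $a(u)$ be a smooth curve of unit vectors in $\mathcal S$ with positive coordinates, defined on a compact interval. Put
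$$h=\sum_j\sigma_ja_j,\qquad\Lambda=\int\max_j\frac{|\dot a_j|}{\sigma_jh}\,du.$$
The antisymmetric matrix $Z=(\dot a\sigma^{\mathsf T}-\sigma\dot a^{\mathsf T})/h$ satisfies $Za=\dot a$ and $\int\|\Sigma^{-1}Z\Sigma^{-1}\|\,du\le2d\Lambda$. Cut the interval into $O(1+\Lambda)$ pieces on each of which this integral is at most $\log(1+c_r)$. By (4.1) and Theorem 4.2, the evolution $\dot V=ZV$ on each piece is a Grover-compatible block of at most $\ell$ queries. We can thus traverse the curve with $O(\ell+\ell\Lambda)$ queries and lie exactly on it after every block.

*Step 3: the exact flow.* We show that $Q=O(\max\{\sqrt N,D\})$ even for $\delta=0$. Decreasing $\ell$ if necessary, we may assume $\ell\le N^{(r-1)/(2r)}$. Then $D\ge\sqrt N\ge\ell$, and it suffices to prove $\Lambda=O(D/\ell)$.

With $u=\tau/r$ and $\xi=e^u$, the flow has coordinates
$$a_j=\frac{s_j\xi^j}\Gamma,\qquad\Gamma^2=\sum_ks_k^2\xi^{2k},\qquad\dot a_j=\Big(j-\sum_kka_k^2\Big)a_j.$$
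The mean $\sum_kka_k^2$ is nondecreasing, since its derivative is twice a variance. Hence $\dot a_j$ changes sign at most once, and
$$\int_0^\infty|\dot a_j|\,du\le2.\tag{5.3}$$
Since $1/\sigma_j\le1+1/(\ell s_j)$, we have
$$\Lambda\le\sum_j\int_0^\infty\frac{|\dot a_j|}h\,du+\frac1\ell\sum_j\int_0^\infty\frac{|\dot a_j|}{s_jh}\,du.\tag{5.4}$$
The first sum is $O(\sqrt N/\ell)$, by (5.3) and $h\ge\min_j\sigma_j\ge\ell/\sqrt N$.

For the second sum, we use
$$\frac{|\dot a_j|}{s_jh}\le\frac{r\xi^j}{\Gamma h},\qquad\Gamma h=\sum_k\sigma_ks_k\xi^k\ge\max\Big\{1,\frac{\ell\xi^r}N\Big\}.$$
Let $\xi_*=(N/\ell)^{1/(r+1)}$, so that $\xi_*^r=N/(\ell\xi_*)=D$. On $\xi\le\xi_*$, each integrand is at most $r\xi^r$ and contributes at most $D$. On $\xi\ge\xi_*$, each integrand with $j<r$ is at most $rN/(\ell\xi)$ and contributes at most $rD$.

It remains to treat $j=r$ on $\xi\ge\xi_*$. We have $0\le\dot a_r\le ra_r\sum_{k<r}a_k^2$. For $k<r$, we also have $h\ge\sigma_ka_k$ and $a_ka_r/(s_ks_r)=\xi^{k+r}/\Gamma^2\le N/\xi$. Therefore
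$$\frac{\dot a_r}{s_rh}\le r\sum_{k<r}\frac{a_ka_r}{s_r\sigma_k}\le r\sum_{k<r}\Big(\sqrt N\,a_ka_r+\frac N{\ell\xi}\Big).$$
Now $a_ka_r\le\min\{a_k/a_r,\,a_r/a_k\}$, and $\log(a_r/a_k)$ is affine in $u$ with slope at least $1$. Hence $\int a_ka_r\,du\le2$, and this last contribution is $O(\sqrt N+D)=O(D)$.

Thus (5.4) is $O(D/\ell)$, wherever we stop. Since $a(u)\to e_r$, we can stop with $p\ge3/4$.

*Step 4: using the tolerance.* For $\delta>0$, let $s=|\psi_0\rangle$ and follow the curve
$$\tilde a(u)=\frac{a(u)+\delta s}{\|a(u)+\delta s\|},$$
which starts at $s$. The denominator lies in $[1,2]$, and radial projection onto the unit ball is $1$-Lipschitz. Hence $\|\tilde a-a\|\le\delta$ and $\|\dot{\tilde a}\|\le\|\dot a\|$.

Apply Step 2 with budget $\ell_r$. We have $\sigma_j\ge s_j\ge N^{-1/2}$ and $h\ge\sum_js_j\tilde a_j\ge\delta/2$. By (5.3), $\Lambda=O(\sqrt N/\delta)$. The limiting success probability is at least $(1-\delta)^2>3/4$, so $Q=O(\sqrt N/\delta)$. Together with Step 3, this proves the upper bound. ∎

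**Example.** For two oracles and bounded $\ell$, exact returns to the flow cost $\Theta(N^{2/3})$ queries in the worst case. The order $\sqrt N$ is recovered precisely when $\delta+\ell N^{-1/4}$ is bounded away from zero. For one oracle, Grover's iteration already moves along the flow [2].

### 5.3 Greedy steps

A method could also ignore the flow and take the best available step. For $0<\vartheta\le1$, call a method *$\vartheta$-greedy* if it starts at $|\psi_0\rangle$ and each step has the following form. It applies a Grover-compatible circuit with at most $\ell$ queries, and it gains at least $\vartheta$ times the largest increase in $f$ that such a circuit can give.

**Theorem 5.4 (Greedy ascent).** *Fix $r\ge2$ and $\vartheta\in(0,1]$. There is $c=c(r,\vartheta)>0$ such that, whenever $\ell_r\le\ell\le c\sqrt N$, there is an instance on which every $\vartheta$-greedy method needs at least $cN/\ell^2$ steps to reach $p\ge1/16$.*

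*Proof.* Take an instance of (3.1) with a constant $m$ chosen below. Put $\rho=\ell/\sqrt N$ and $\sigma=\sqrt m\,\rho$. By choosing $c$ last, we may assume $\sigma\le1/2$. Let $\alpha_k$, $\beta_k$ and $\sqrt{p_k}$ be the moduli of the amplitudes on levels $0$, $r-1$ and $r$ after $k$ steps. Each level has a single pattern, so oracle gates preserve $\mathcal S$ and these moduli.

Put $\eta=\sqrt{(m+1)/N}=\|\psi_0-e_0e_0^\dagger\|$. A diffusion gate changes $\alpha$ by at most $2\eta$, and it changes $\sqrt p$ by at most $2(\alpha+\eta)/\sqrt N$. After adjacent diffusion gates are merged, a step contains at most $2\ell$ of them. Since $\ell\eta\le\sqrt2\,\sigma$, we obtain
$$\sqrt{p_{k+1}}\le\sqrt{p_k}+4\rho(\alpha_k+8\sigma).\tag{5.5}$$
In particular, $\sqrt{p_k}\le21\rho k$ for $k\ge1$.

We have $\sigma_0\ge1/2$ and $\sigma_{r-1}=\sigma$. By (4.1) and Theorem 4.2, one step can rotate $e_0$ toward $e_{r-1}$, with any relative phase, through an angle $\chi=c'\sigma$. Here $c'\in(0,1]$ depends only on $r$. If $\alpha_k\ge\sigma$, this rotation changes $\beta_k$ to
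$$\beta_k\cos\chi+\alpha_k\sin\chi\ge\beta_k+\alpha_k\chi/3$$
and leaves $p_k$ unchanged. The values $f_k$ of the greedy method are nondecreasing, and comparison with this rotation gives
$$f_{k+1}-f_k\ge c_1(\sigma\alpha_k\beta_k+\sigma^2\alpha_k^2)\qquad\text{if }\alpha_k\ge\sigma.\tag{5.6}$$
The constant $c_1\in(0,1]$ depends only on $r$ and $\vartheta$. Set $c_2=c_1/8$ and $m=\lceil(400/c_1)^2\rceil$.

Let $k_1$ be the first index with $f_{k_1}>1/4$. For $k<k_1$ we have $\alpha_k^2\ge1-2f_k\ge1/2$. For every $k$ we have $\beta_k\ge\sqrt{f_k}-\sqrt{p_k}$.

We claim that $\sqrt{f_k}\ge c_2\sigma k$ for $k\le k_1$. This is clear for $k=0$. If it holds at some $k<k_1$, then $\beta_k\ge c_2\sigma k/2$ by the choice of $m$, and (5.6) gives
$$f_{k+1}\ge c_2^2\sigma^2k^2+c_1\sigma^2\Big(\frac{c_2k}4+\frac12\Big)\ge c_2^2\sigma^2(k+1)^2.$$
This proves the claim. Since $f_k\le1$, it follows that $k_1\le8/(c_1\sigma)$.

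Let $T$ be the first index with $p_T\ge1/16$. If there is none, we are done. For $k_1\le k<T$ we have $\beta_k\ge1/4$. By (5.6), the values $\alpha_k\ge\sigma$ in this range sum to at most $4/(c_1\sigma)$. Therefore
$$\sum_{k<T}\alpha_k\le\frac{12}{c_1\sigma}+\sigma T.$$
Summing (5.5) now gives
$$\frac14\le\rho+\frac{48}{c_1\sqrt m}+36\rho\sigma T\le\frac18+36\rho\sigma T.$$
Hence $T\ge N/(288\sqrt m\,\ell^2)$. ∎

## 6 Conclusion

The averaged objective of [6] admits a Grover-compatible gradient method that converges to the global maximum from the uniform state, for every fixed number of membership oracles. The worst-case quadratic speedup does not carry over to short steps. With two or more oracles and a bounded number of queries per step, smoothness-based steps need order $N\log(N/\varepsilon)$ iterations, greedy steps need $\Omega(N)$, and exact tracking of the flow costs $\Theta(N^{r/(r+1)})$ queries. In each case the obstruction is a state concentrated on two small levels, which has little overlap with the uniform state.

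The bounds do not cover every line search along every retraction. Theorem 5.3 shows that some restriction is necessary, since a constant deviation from the flow restores the order $\sqrt N$. We have not optimized the dependence on $r$, and upper bounds for noncommuting projectors remain open.
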